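\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adet}{\alpha_{\mathrm{det}}}
\newcommand{\arand}{\alpha_{\mathrm{rand}}}

\title{Constantly Many Routes Are Near-Optimal for Every $L_p$ TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$L_p$~TSP asks for a route that minimizes the $p$-norm of the visit times. In general no single route is close to optimal for every $p$. We prove that a constant number of routes is enough. In every symmetric metric, with any number of vehicles leaving a common origin, there exist $O(\eps^{-1}\log \eps^{-1})$ routes such that for each $p\in[1,\infty]$ one of them is $(1+\eps)$-optimal. The previous bound was $O(\eps^{-1}\log n)$ for $n$ destinations. Ours is tight up to a constant factor, already for one vehicle on a line, and it also holds for top-$k$ norms. The proof is a procedure that compresses any given list of routes to this size. With asymmetric distances, or with unboundedly many depots, no bound independent of $n$ exists.

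For a single vehicle we also identify what boundedly many routes can achieve for larger classes of norms. For all symmetric norms, beating the worst-case guarantee of one route takes $n^{\Omega(1)}$ routes. For ordered norms, the threshold between constant and polynomial size is exactly the worst-case guarantee of one random route, which lies between $e$ and $3.6$.
\end{abstract}

\section{Introduction}

The cost of being late depends on the application. Farhadi, Moondra, Tetali and Toriello \cite{FMTT} model this by $L_p$~TSP, in which a route is judged by the $p$-norm of the times at which it reaches its destinations. The cases $p=1$, $2$ and $\infty$ are the Traveling Repairman Problem, the Traveling Firefighter Problem and path TSP.

A planner rarely knows the right $p$. The remedy studied in \cite{GGKT,FMTT} is All-Norm TSP, which asks for one route that is good for every norm. This has a price. A factor of $1.78$ can be unavoidable \cite{FMTT}, and the factor guaranteed in \cite{GMS} is $5.83$. Either is large next to the $5\%$ that is gained in the wildfire example of \cite{FMTT} by optimizing the right norm. So we ask how many routes must be prepared in order to lose almost nothing, whichever norm turns out to matter. Following \cite{GMS0,GMS}, we call such a set of routes a \emph{portfolio}.

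\medskip\noindent\textbf{All $L_p$ Norms.}
For vehicles with a common origin in a symmetric metric, the answer does not depend on the size of the instance. The best worst-case factor achievable with $N$ routes, for all $p$ at once, is
\[
1+\Theta\Big(\frac{\log N}{N}\Big)\qquad\text{as } N\to\infty .
\]

\noindent\textbf{The Role of Geometry.}
The all-norm bounds in \cite{GGKT,FMTT,GMS} rest on the ability to abandon a route and start afresh. That ability does not imply our theorem. It is also present when the vehicles have different depots, and there we show that no bounded portfolio achieves a factor below $2$.

\medskip\noindent\textbf{Larger Classes of Norms.}
For all symmetric norms and one vehicle, a bounded portfolio is no better in the worst case than a single route. For ordered norms, bounded portfolios approach the guarantee of a single random route and cannot beat it.

\subsection{On All-Norm \& Portfolio Literature}

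Concatenating partial tours of geometrically increasing length goes back to Blum et al.\ \cite{BCC}, and randomizing the lengths to Goemans and Kleinberg \cite{GK}. Golovin et al.\ \cite{GGKT} used the method to obtain a $16$-approximation for All-Norm TSP. Farhadi et al.\ \cite{FMTT} improved this to $8+\eps$. Gupta, Moondra and Singh \cite{GMS} proved that a $(3+2\sqrt2)$-approximate route always exists. Recent work on a single given $p$ includes \cite{GHK}.

Portfolios were introduced explicitly in \cite{GMS0}, and \cite{GMS} asks for the trade-off between their size and their quality in concrete problems. For an arbitrary set of feasible vectors in $\mathbb{R}^n_{\ge0}$, factor $1+\eps$ is achievable with $O(\eps^{-1}\log n)$ solutions for top-$k$ norms \cite{GM} and for $L_p$ norms \cite{GGKT,GMS0}. It is achievable with $n^{O(1/\eps)}$ solutions for ordered and for symmetric norms \cite{CS,GMS}. We know of no better bounds for routing.

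Three earlier ideas are close to ours. Sitters \cite{S14} showed that returning to the origin at widely separated times costs little when $p=1$. The extension to general $p$ in \cite{FMTT} needs a separation that grows with $p$, so it gives nothing uniform in $p$. Stein and Wein \cite{SW} cut and concatenate schedules to serve two objectives together. Finally, spreading a geometric sequence over several strategies is familiar from online bidding with advice \cite{ADJKR}, which suggests the rate $\log N/N$.

\subsection{Problem Definition \& Examples}

An instance has a set $V$ of $n$ vertices, a symmetric metric $d$, an origin $s\in V$, and $K\ge1$ vehicles of unit speed that start at $s$. As in \cite{FMTT}, several vertices may share a location. They are then visited together. A \emph{route} $\sigma$ gives each vehicle a sequence of locations, so that every location other than the origin appears exactly once. We write $\ell^\sigma_v$ for the visit time of $v$, and
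\[
r_\sigma(t)=|\{v:\ell_v^\sigma>t\}|
\]
for the number of vertices still waiting at time $t$. In our constructions a vehicle may wait, revisit a vertex, or turn back in the middle of an edge. Shortcutting turns such a schedule into a route and delays no first visit.

All norms in this paper are symmetric and monotone. The \emph{top-$k$ norm} $\Top_k$ is the sum of the $k$ largest absolute coordinates, so
\begin{equation}\label{eq:top}
\Top_k(\ell^\sigma)=\int_0^\infty\min\{k,r_\sigma(t)\}\,dt .
\end{equation}
An \emph{ordered norm} is a nonzero nonnegative combination of top-$k$ norms. We use the classical majorization principle \cite{HLP}: if $\Top_k(x)\le\Top_k(y)$ for all $k$, then $f(x)\le f(y)$ for every norm $f$. Let $\Opt_f=\min_\sigma f(\ell^\sigma)$, and abbreviate $\Opt_k=\Opt_{\Top_k}$.

\begin{definition}[Portfolio]
A set $\Pi$ of routes is a \emph{$\beta$-portfolio} for a class of norms if $\min_{\sigma\in\Pi}f(\ell^\sigma)\le\beta\,\Opt_f$ for every $f$ in the class.
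\end{definition}

\begin{definition}[All-Norm constants]
With suprema over single-vehicle instances that have a vertex away from the origin, and with $\mathcal D$ ranging over distributions on routes, let
\[
\adet=\sup\ \min_\sigma\ \max_k\frac{\Top_k(\ell^\sigma)}{\Opt_k},
\qquad
\arand=\sup\ \min_{\mathcal D}\ \max_k\frac{\E_{\sigma\sim\mathcal D}\Top_k(\ell^\sigma)}{\Opt_k}.
\]
\end{definition}

By majorization, $\adet$ is the best factor that can be guaranteed for All-Norm TSP. Clearly $\arand\le\adet$.

\medskip\noindent\textbf{A Line Example.}
Place fires on both sides of the origin, with multiplicities that fall very steeply with the distance. For a suitable $p=p(x)$, the objective is essentially the time needed to clear $[-x,x]$, and the optimum is $3x$. A route that is $(1+\eps)$-optimal for $x$ can serve a larger $x'$ in only two ways. Either $x'$ is within $1+O(\eps)$ of $x$, or $x'/x=\Omega(1/\eps)$, so that the earlier detour is negligible. Each route thus serves an $O(\eps/\log\eps^{-1})$ fraction of the scales. Our main theorem says that, up to a constant factor, no instance needs more routes than this one.

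\subsection{Summary of Results \& Techniques Overview}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2]$. Every instance with a symmetric metric and a common origin has a $(1+\eps)$-portfolio of $O(\eps^{-1}\log\eps^{-1})$ routes for the class of all $L_p$ norms, $1\le p\le\infty$, and all top-$k$ norms.

More generally, from any nonempty list $\cR$ of routes one can construct this many routes so that, for each of these norms, one of them is within $1+\eps$ of the best route in $\cR$. The construction takes time polynomial in the input and $1/\eps$, if real arithmetic and powers have unit cost.
\end{theorem}

The first statement is existential, since already $L_1$~TSP has no approximation scheme unless P $=$ NP. The second transfers the guarantee of any algorithm. Running a $\beta$-approximation for $O(\eps^{-1}\log n)$ values of $p$ and compressing its outputs gives a $(1+\eps)\beta$-portfolio for all $L_p$ norms.

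Theorem~\ref{thm:main} is proved in Section~\ref{sec:upper}. The size is optimal, and both hypotheses are needed. The next two theorems are proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:line}
For every $\eps\in(0,1/2)$ there is a single-vehicle instance on the line in which every $(1+\eps)$-portfolio for the $L_p$ norms, or for the top-$k$ norms, has at least $\frac1{2\eps}\ln\frac1{2\eps}$ routes.
\end{theorem}

\begin{theorem}\label{thm:needed}
The smallest $\beta$-portfolio for the $L_p$ norms can be arbitrarily large
\begin{enumerate}
\item for every $\beta$, with one vehicle and asymmetric distances that obey the triangle inequality;
\item for every $\beta<2$, in tree metrics with arbitrarily many vehicles that start at different depots.
\end{enumerate}
\end{theorem}

The common origin is used in the following result, proved in Section~\ref{sec:tame}. It says that any route can be made safe for all norms at almost no cost in any of them.

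\begin{theorem}\label{thm:tame}
In an instance with a symmetric metric and a common origin, let $\sigma$ be a route and $\eps\in(0,1]$. There is a route $\tau$ such that every norm $f$ satisfies both $f(\ell^\tau)\le(1+\eps)f(\ell^\sigma)$ and $f(\ell^\tau)\le O(\eps^{-2})\,\Opt_f$.
\end{theorem}

The routes constructed there will be called \emph{tame}. Each norm has a \emph{window} of time, outside which it hardly matters what a tame route does. Norms with disjoint windows can therefore share a route. A window can span arbitrarily many scales. Nevertheless, all $L_p$ norms whose windows contain a given moment can be served by $O(\eps^{-1}\log\eps^{-1})$ routes, because $\ln\|x\|_p$ is convex in $1/p$. Windows move monotonically with $p$, so twice this number serves all $p$.

Section~\ref{sec:larger} treats the larger classes.

\begin{theorem}\label{thm:larger}
For a single vehicle in symmetric metrics the following hold.
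\begin{enumerate}
\item For every $\beta<\adet$ there are $c>0$ and arbitrarily large instances in which every $\beta$-portfolio for all symmetric norms has at least $n^c$ routes.
\item The same is true for ordered norms and every $\beta<\arand$.
\item For $\eps\in(0,1/2]$, every instance has a $(1+\eps)\arand$-portfolio of $O(\eps^{-9}\log\eps^{-1})$ routes for the ordered norms.
\item $e\le\arand<3.6$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:results} collects these results.

\begin{table}[ht]
\centering\small
\caption{Worst-case portfolio size for one vehicle in symmetric metrics. The polynomial upper bounds are the general ones of \cite{CS,GMS}.}\label{tab:results}
\begin{tabular}{||l||c|c|c||}
\hline
Norms & Factor & Number of routes & Reference\\ \hline\hline
$L_p$, top-$k$ & $1+\eps$ & $\Theta(\eps^{-1}\log\eps^{-1})$ & Theorems \ref{thm:main} \& \ref{thm:line}\\ \hline
Ordered & $\beta>\arand$ & $O_\beta(1)$ & Theorem \ref{thm:larger}\\
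 & $1<\beta<\arand$ & $n^{\Theta_\beta(1)}$ & Theorem \ref{thm:larger}\\ \hline
Symmetric & $\beta\ge\adet$ & $1$ & by definition\\
 & $1<\beta<\adet$ & $n^{\Theta_\beta(1)}$ & Theorem \ref{thm:larger}\\ \hline
\end{tabular}
\end{table}

\section{Making a Route Safe for All Norms}\label{sec:tame}

In this section and the next we fix a nonempty list $\cR$ of routes, and $\Opt_f$ denotes the minimum over $\cR$. The existence statements follow by letting $\cR$ be the list of all routes. We may assume that some vertex is away from the origin, and that the smallest positive distance from $s$ is $1$.

Let $a_k$ be the minimum, over $\sigma\in\cR$, of the $k$-th largest visit time of $\sigma$. Then $a=(a_1,\dots,a_n)$ is nonzero and nonincreasing, and $f(a)\le\Opt_f$ for every norm. Put
\[
\rho(t)=\min_{\sigma\in\cR}r_\sigma(t)=|\{k:a_k>t\}| .
\]

\begin{definition}
A route $\tau$ is \emph{$\Lambda$-tame} if $r_\tau(\Lambda t)\le\rho(t)$ for all $t\ge0$. Equivalently, the decreasing rearrangement of $\ell^\tau$ is at most $\Lambda a$ in every coordinate.
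\end{definition}

To tame a route we interrupt it whenever it falls far behind $\rho$. An interruption can be expensive if the vehicle is far from the origin. But a vehicle that stays far away is serving only vertices that the best short route misses, and there are few of those.

\begin{lemma}\label{lem:tame}
Let $\eta\in(0,1]$ and $\Lambda=18/\eta^2$. For every $\sigma\in\cR$ there is a $\Lambda$-tame route $\tau$ with $f(\ell^\tau)\le(1+24\eta)f(\ell^\sigma)$ for every norm $f$.
\end{lemma}

\begin{proof}
For each scale $T\in\{1,2,4,\dots\}$ put $U=T/\eta$ and $U'=T/\eta^2$. Choose $\pi_T\in\cR$ with $r_{\pi_T}(T)=\rho(T)$, and let $S_T$ be the set of vertices that $\pi_T$ visits by time $T$. All of them are within distance $T$ of $s$.

Call $T$ \emph{late} if $r_\sigma(U')>\rho(T)$. Only finitely many scales are late. For each late $T$ we insert one excursion into the schedule of each vehicle. The vehicle goes to $s$, follows its part of $\pi_T$ for time $T$, returns to $s$, and goes back to where it was interrupted. The moment of insertion, on the clock of $\sigma$, is chosen as follows.
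\begin{itemize}
\item If the vehicle is at a vertex of $S_T$ at some time in $[U,U']$, insert the excursion at such a time. Its length is at most $4T$.
\item Otherwise insert it at time $U$. Its length is at most $2U+2T\le4U$.
\end{itemize}
Let $\tau$ be the resulting route.

\emph{The cost.} Attribute each vertex $v$ to the vehicle that visits it in $\sigma$. Let $\Delta_T(v)$ be the length of that vehicle's excursion of scale $T$ if it is inserted strictly before $\ell_v^\sigma$, and $0$ otherwise. Then $\ell^\tau\le\ell^\sigma+\sum_T\Delta_T$.

Excursions of the first kind delay at most $r_\sigma(U)$ vertices. A vertex delayed by one of the second kind either has $\ell^\sigma_v>U'$ or lies outside $S_T$. Since $T$ is late, there are at most $r_\sigma(U')+\rho(T)\le2r_\sigma(U')$ such vertices. Writing $g(t)=\min\{k,r_\sigma(t)\}$, which is nonincreasing, we get
\[
\Top_k(\Delta_T)\le4T\,g(U)+8U\,g(U')\le 8\eta\int_{U/2}^{U}g(t)\,dt+16\eta\int_{U'/2}^{U'}g(t)\,dt .
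\]
As $T$ varies, the intervals $(U/2,U]$ are disjoint, and so are the intervals $(U'/2,U']$. By \eqref{eq:top}, $\Top_k(\ell^\tau)\le(1+24\eta)\Top_k(\ell^\sigma)$ for every $k$. Majorization extends this to every norm.

\emph{Tameness.} Fix a scale $T$. An excursion inserted by time $U'$ has a scale $\tilde T$ with $\tilde T/\eta\le U'$, and length at most $4\tilde T/\eta$. For each vehicle these lengths sum to at most $8U'$. So by time $9U'$ each vehicle has followed $\sigma$ up to $U'$ and has completed all these excursions. If $T$ is late, all of $S_T$ has then been visited. If not, $r_\sigma(U')\le\rho(T)$. In both cases $r_\tau(9T/\eta^2)\le\rho(T)$.

For $t\ge1$, the scale $T\in[t,2t)$ gives $r_\tau(\Lambda t)\le\rho(T)\le\rho(t)$. For $t<1$, $\rho(t)$ counts all vertices away from the origin, and the inequality is trivial.
\end{proof}

A $\Lambda$-tame route has $f(\ell^\tau)\le\Lambda f(a)\le\Lambda\,\Opt_f$. Taking $\eta=\eps/24$ proves Theorem~\ref{thm:tame}.

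\section{A Portfolio for All $L_p$ Norms}\label{sec:upper}

Fix $\eta\in(0,1/80]$ and set
\[
\Lambda=18/\eta^2,\qquad b=5\Lambda a,\qquad \delta=\eta/(5\Lambda),\qquad H=2\Lambda/\delta .
\]
Thus $\delta f(b)\le\eta\,\Opt_f$ for every norm, and $\ln H=O(\log\eta^{-1})$.

\subsection{The Window of a Norm}

For $T>0$, split $b$ coordinatewise as $\min(b,T)+(b-T)^+$. For a norm $f$ define
\[
\phi_f(T)=\frac{f\big((b-T)^+\big)}{f\big(\min(b,T)\big)} .
\]
This function is nonincreasing, tends to infinity as $T\to0$, and vanishes for $T\ge b_1$. Among the numbers $2^i$, $i\in\mathbb Z$, let $A_f$ be the smallest with $\phi_f(A_f)<1/\delta$, and $B_f$ the largest with $\phi_f(B_f)>\delta$. Then $\phi_f(A_f/2)\ge1/\delta$ and $\phi_f(2B_f)\le\delta$. Hence $A_f/2<2B_f$, and
\begin{equation}\label{eq:ends}
f\big(\min(b,A_f/2)\big)\le\delta f(b)\le\eta\,\Opt_f,\qquad f\big((b-2B_f)^+\big)\le\delta f(b)\le\eta\,\Opt_f .
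\end{equation}
Moreover,
\[
f(b)\le2f\big(\min(b,2B_f)\big)\le\frac{8B_f}{A_f}f\big(\min(b,A_f/2)\big)\le\frac{8\delta B_f}{A_f}f(b),
\]
so $A_f\le B_f$. We call $[A_f,B_f]$ the \emph{window} of $f$. On it, $\delta<\phi_f<1/\delta$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\tau_1,\dots,\tau_h$ be $\Lambda$-tame routes, and let $A_1\le B_1<A_2\le B_2<\dots<A_h\le B_h$ be powers of two. There is a $5\Lambda$-tame route $\gamma$ such that, for every $j$ and every norm $f$ whose window lies in $[A_j,B_j]$,
\[
f(\ell^\gamma)\le f(\ell^{\tau_j})+9\eta\,\Opt_f .
\]
\end{lemma}

\begin{proof}
In stage $j<h$ the vehicles follow $\tau_j$ for time $2B_j$ and then retrace their steps. In stage $h$ they follow $\tau_h$ to its end. With $B_0=0$, stage $j$ begins at time $4\sum_{i<j}B_i\le8B_{j-1}\le4A_j$.

Given $t\ge 0$, let $j$ be the first index with $\Lambda t\le2B_j$, or $j=h$ if there is none. Then $2B_{j-1}\le\Lambda t$, so stage $j$ begins by time $4\Lambda t$. Hence $r_\gamma(5\Lambda t)\le r_{\tau_j}(\Lambda t)\le\rho(t)$. So $\gamma$ is $5\Lambda$-tame, and the decreasing rearrangement of $\ell^\gamma$ is at most $b$.

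For every $j$ and $v$ we have
\[
\ell^\gamma_v\le\min(\ell_v^\gamma,4A_j)+\ell_v^{\tau_j}+(\ell^\gamma_v-2B_j)^+ .
\]
Indeed, if $\ell_v^{\tau_j}\le2B_j$ then $\ell_v^\gamma\le4A_j+\ell_v^{\tau_j}$, and the first two terms suffice. Otherwise the last two suffice. Now apply $f$, using $A_j\le A_f$ and $B_j\ge B_f$:
\[
f(\ell^\gamma)\le f\big(\min(b,4A_f)\big)+f(\ell^{\tau_j})+f\big((b-2B_f)^+\big).
\]
Since $\min(b,4A_f)\le8\min(b,A_f/2)$, the claim follows from \eqref{eq:ends}.
\end{proof}

\subsection{Norms with Overlapping Windows}

From now on $\cN$ is either a finite list of $L_p$ norms in order of increasing $p$, or the list $\Top_n,\dots,\Top_1$. For $0<T<b_1$, let $m=|\{k:b_k>T\}|\ge1$, and let $\one_m$ be the indicator vector of the first $m$ coordinates. Put
\[
u_f=\frac{f\big((b-T)^+\big)}{f(\one_m)},\qquad w_f=\frac{f\big(\min(b,T)\big)}{f(\one_m)} .
\]

\begin{lemma}\label{lem:mono}
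For each such $T$, $u_f$ is nondecreasing and $w_f$ is nonincreasing along $\cN$. Consequently $A_f$ and $B_f$ are nondecreasing along $\cN$.
\end{lemma}

\begin{proof}
For $f=L_p$, the number $u_f$ is the $p$-th power mean of $m$ fixed numbers, which is nondecreasing in $p$. Also
\[
w_f=T\Big(1+\frac1m\sum_{k>m}(b_k/T)^p\Big)^{1/p},
\]
with value $T$ at $p=\infty$. The base is at least $1$, and both base and exponent are nonincreasing in $p$.

For $f=\Top_k$, the number $u_f$ is the mean of the $\min(k,m)$ largest entries of $(b-T)^+$, which is nonincreasing in $k$. The number $w_f$ equals $T$ for $k\le m$ and is nondecreasing in $k$ afterwards.

Hence $\phi_f(T)=u_f/w_f$ is nondecreasing along $\cN$ for every $T<b_1$, and it is $0$ for $T\ge b_1$. This gives the last claim.
\end{proof}

We partition $\cN$ greedily into \emph{groups} $\cG_1,\cG_2,\dots$. Let $T_i$ be the least $B_f$ among the norms not yet assigned, and let $\cG_i$ consist of all unassigned norms with $A_f\le T_i$. Then:
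\begin{equation}\label{eq:groups}
\text{windows in $\cG_i$ contain $T_i$;\quad earlier groups have $B_f\le T_i$;\quad later groups have $A_f>T_i$.}
\end{equation}
Only the middle statement needs an argument. Let $g$ be the norm that defines $T_i$. A norm $f$ in an earlier group has $A_f<A_g$. By Lemma~\ref{lem:mono} it precedes $g$ in $\cN$, and so $B_f\le B_g=T_i$.

The next lemma shows that, after rescaling, all tame routes behave monotonically within a group. Write $f[\tau]=\max\{f(\ell^\tau),f(a)\}$. When $\cR$ contains all routes this is just $f(\ell^\tau)$.

\begin{lemma}\label{lem:local}
Each group can be split into two sequences, and its norms given factors $c_f>0$, so that the following holds. For every $\Lambda$-tame route $\tau$, the numbers $c_f\,f[\tau]$ lie in $[1,H^2]$ and are nondecreasing along each sequence.
\end{lemma}

\begin{proof}
Let $T$ lie in all windows of the group. Then $T<b_1$, and $\delta<u_f/w_f<1/\delta$ for each of its norms. So $z_f=f(b)/f(\one_m)$ satisfies
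\[
\max(u_f,w_f)\le z_f\le u_f+w_f\le\frac2\delta\min(u_f,w_f).
\]
For any $f,g$ in the group, Lemma~\ref{lem:mono} gives $u_f\le u_g$ or $w_f\le w_g$. In either case $z_f\le(2/\delta)z_g$. We also have $f(a)\le f[\tau]\le\Lambda f(a)$. With $c=5\Lambda/\min_g z_g$, it follows that
\begin{equation}\label{eq:strip}
1\le c\,\frac{f[\tau]}{f(\one_m)}\le H
\end{equation}
for every $f$ in the group and every $\Lambda$-tame $\tau$.

For top-$k$ norms take $c_f=c/f(\one_m)=c/\min(k,m)$. One sequence lists the values $k\le m$ in decreasing order, and the other lists the values $k>m$ in increasing order. Monotonicity holds because $\Top_k(x)/k$ is nonincreasing and $\Top_k(x)$ is nondecreasing in $k$.

For $L_p$ norms write $\theta=1/p$. Let $\theta_0-\lambda$ and $\theta_0+\lambda$ be the extreme values of $\theta$ in the group. If $\lambda=0$, then \eqref{eq:strip} is all we need, so let $\lambda>0$. By H\"older's inequality, $\ln\|x\|_{1/\theta}$ is convex in $\theta$. Hence so is
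\[
F(\theta)=\ln\Big(c\,m^{-\theta}\max\big\{\|\ell^\tau\|_{1/\theta},\|a\|_{1/\theta}\big\}\Big).
\]
By \eqref{eq:strip}, $0\le F\le\ln H$ at the points of the group. For two such points with $\theta_0\le\theta<\theta'$, convexity gives
\[
\frac{F(\theta')-F(\theta)}{\theta'-\theta}\ge\frac{F(\theta)-F(\theta_0-\lambda)}{\theta-\theta_0+\lambda}\ge-\frac{\ln H}{\lambda}.
\]
The mirror statement holds to the left of $\theta_0$. So, on the points of the group, $F(\theta)+|\theta-\theta_0|\lambda^{-1}\ln H$ lies in $[0,2\ln H]$ and is nondecreasing as $\theta$ moves away from $\theta_0$. Take $c_f=c\,m^{-\theta}H^{|\theta-\theta_0|/\lambda}$, and let the two sequences run outward from $\theta_0$. Neither choice depends on $\tau$.
\end{proof}

Let $M=2\big(1+\lfloor\log_{1+\eta}H^2\rfloor\big)=O(\eta^{-1}\log\eta^{-1})$.

\begin{lemma}\label{lem:cover}
For each group there are $M$ routes, all $\Lambda$-tame, such that every norm $f$ of the group has $f(\ell^\tau)\le(1+\eta)(1+24\eta)\Opt_f$ for one of them.
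\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set obtained by applying Lemma~\ref{lem:tame} to every route in $\cR$. Put $G(f)=\min_{\tau\in\mathcal T}c_f\,f[\tau]$. Then $G(f)\in[1,H^2]$ and $G(f)\le c_f(1+24\eta)\Opt_f$.

Split each of the two sequences into classes by the value of $\lfloor\log_{1+\eta}G(f)\rfloor$. There are at most $M$ classes. For each class, take its last norm $g$ and select a route $\tau$ attaining $G(g)$. Every $f$ in the class satisfies
\[
c_f\,f[\tau]\le c_g\,g[\tau]=G(g)\le(1+\eta)G(f).
\]
Repeat routes if necessary to have exactly $M$.
\end{proof}

\subsection{The Compression Algorithm}

\begin{algorithm}[H]
\caption{Compressing a List of Routes}\label{alg:compress}
\begin{algorithmic}[1]
\State Tame every route of $\cR$ by Lemma~\ref{lem:tame}.
\State Compute the windows of the norms in $\cN$, and the groups $\cG_1,\cG_2,\dots$.
\For{each group $\cG_i$}
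\State Let $I_i$ be the smallest interval containing its windows.
\State Select routes $\tau_{i,1},\dots,\tau_{i,M}$ by Lemma~\ref{lem:cover}.
\EndFor
\For{$j=1,\dots,M$}
\State Glue $\tau_{1,j},\tau_{3,j},\dots$ along $I_1,I_3,\dots$ by Lemma~\ref{lem:glue}.
\State Glue $\tau_{2,j},\tau_{4,j},\dots$ along $I_2,I_4,\dots$, if there is more than one group.
\EndFor
\State \Return the glued routes.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\eps/40$. By \eqref{eq:groups}, $I_{i-1}$ ends at or before $T_i$, and $I_{i+1}$ begins after $T_i$. So Lemma~\ref{lem:glue} applies in Algorithm~\ref{alg:compress}. The algorithm returns at most $2M$ routes, and for each $f\in\cN$ one of them has factor at most
\[
(1+\eta)(1+24\eta)+9\eta\le1+35\eta .
\]

Run it once for the top-$k$ norms. Run it again for the $L_q$ norms in which $1/q\in[0,1]$ is a multiple of $1/\lceil\eta^{-1}\ln n\rceil$. Every $p\in[1,\infty]$ has such a $q$ with $0\le1/q-1/p\le\eta/\ln n$, and then $\|x\|_p\le\|x\|_q\le e^\eta\|x\|_p$ for all $x$. The route that serves $q$ therefore serves $p$ with factor $e^\eta(1+35\eta)\le1+\eps$. In total we use at most $4M$ routes.

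For the running time, note that $\cN$ has polynomial size. The late scales lie between $1$ and the largest visit time in $\cR$. The endpoints of all windows lie between $\delta$ and $b_1$, since every nonzero entry of $b$ exceeds $2$. So only polynomially many powers of two are examined, and each step is an explicit computation.
\end{proof}

\section{Lower Bounds for $L_p$ Portfolios}\label{sec:lower}

We first show that $L_p$ norms can imitate deadlines. The following lemma holds for any number of depots and does not use symmetry of $d$. Fix finitely many locations at positive distance from the depots. Partition them into nonempty \emph{levels} $1,\dots,h$, and give each location $x$ a number $D(x)\ge1$. For a route $\sigma$ define
\[
C_j(\sigma)=\max\Big(\{\ell^\sigma_x: x\text{ has level}<j\}\cup\{\ell^\sigma_x/D(x): x\text{ has level }j\}\Big).
\]
If $D\equiv1$, this is the time at which the first $j$ levels are complete.

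\begin{lemma}\label{lem:weights}
For every $\zeta>0$ one can place vertices at these locations and choose $p_1,\dots,p_h$ so that, for every route $\sigma$ and every $j$, the approximation factor of $\sigma$ for $L_{p_j}$ is within $\zeta$ of $C_j(\sigma)/\min_{\sigma'}C_j(\sigma')$. If $D\equiv1$, the same instance has this property for suitable norms $\Top_{k_1},\dots,\Top_{k_h}$ as well.
\end{lemma}

\begin{proof}
For a large integer $Q$ put $p_j=Q^{2j+1}$ and $k_j=2^{Q^{2h+2}-Q^{2j}}$. Place $\mu_x=\lceil k_iD(x)^{-p_i}\rceil$ vertices at a location $x$ of level $i$. For large $Q$ the rounding changes this number by a factor of at most $2$.

As $Q\to\infty$, $(\mu_x/k_j)^{1/p_j}$ tends to $1$ if $i<j$, to $1/D(x)$ if $i=j$, and to $0$ if $i>j$. The number of locations is fixed and $p_j\to\infty$. Hence $\|\ell^\sigma\|_{p_j}/k_j^{1/p_j}\to C_j(\sigma)$.

If $D\equiv1$, each location of level at most $j$ holds at least $k_j$ vertices, and all other locations together hold $o(k_j)$. Hence $\Top_{k_j}(\ell^\sigma)/k_j\to C_j(\sigma)$. The set of routes is finite and independent of $Q$, and all $C_j(\sigma)$ are positive, so the lemma follows.
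\end{proof}

\subsection{A Matching Bound on the Line}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $x_j=(1+2\eps)^{j-1}$, and let $h$ be the largest index with $x_h\le1/(2\eps)$. Then $h\ge\frac1{2\eps}\ln\frac1{2\eps}$. The origin is $0$, level $j$ is $\{-x_j,x_j\}$, and $D\equiv1$. We have $\min_\sigma C_j(\sigma)\le3x_j$. By Lemma~\ref{lem:weights} with $\zeta<\eps/3$, a $(1+\eps)$-portfolio contains, for each $j$, a route with
\begin{equation}\label{eq:line}
C_j<(3+4\eps)x_j .
\end{equation}

No route satisfies \eqref{eq:line} for two indices $i<j$. To see this, assume by symmetry that the vehicle reaches $x_j$ before $-x_j$. If it reaches $-x_i$ before $x_j$, then $C_j\ge2x_i+3x_j\ge(3+4\eps)x_j$, because $x_i/x_j\ge2\eps$. Otherwise $C_i\ge2x_j+x_i\ge(3+4\eps)x_i$. So the portfolio has at least $h$ routes.
\end{proof}

\subsection{Asymmetric Distances \& Multiple Depots}

\begin{proof}[Proof of Theorem~\ref{thm:needed}]
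Fix $h$. In each case we force $h$ routes.

\emph{Part 1.} Take locations $1,\dots,h$, with location $j$ forming level $j$, and $D\equiv1$. For $\Gamma\ge2$ let $d(s,j)=\Gamma^j$, and let $d(j,i)=1$ for $1\le i<j$. All other distances between distinct points are $\Gamma^{h+1}$. The triangle inequality holds. The route that begins $j,j-1,\dots,1$ has $C_j\le2\Gamma^j$. A route that does not begin with $j$ has $C_j\ge\Gamma^{j+1}$. Choose $\Gamma>2\beta$ and apply Lemma~\ref{lem:weights}.

\emph{Part 2.} Define trees $X_0,X_1,\dots$ as follows. The tree $X_i$ has a depot with one vehicle. Above the depot is a \emph{stem} of length $2$, whose top endpoint is not counted as part of $X_i$. Below the depot is a path with locations at distances $1,\dots,i$. The location at distance $y$ has deadline $D=y$, and it is the top endpoint of its own copy of $X_{i-1}$, called a \emph{child}. The \emph{gadget} is $X_m$, for $m=2^h$, together with a location at its top that has deadline $2m+2$. It has three properties.
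\begin{enumerate}
\item[(a)] All deadlines can be met. Each vehicle walks down its path, and the topmost vehicle then walks up to the top.
\item[(b)] All locations can be visited by time $2$. Each vehicle walks up its stem.
\item[(c)] If every location $x$ is visited before time $2D(x)$, the top is not visited before time $2m+2$.
\end{enumerate}

To prove (c), call a copy of $X_i$ \emph{short} when it contains fewer vehicles than at time $0$. We show by induction that no copy of $X_i$ is short before time $2i+2$. No copy is short before time $2$, because of its stem. This settles $i=0$.

Let $i\ge1$ and consider the times before $2i$, when no child is short. Call \emph{spare} the vehicles on the stem or the path, and also the surplus of each child over its initial number. Regard a child's surplus as standing at the point where that child is attached. Whenever a vehicle leaves a child, the child has a surplus. Since vehicles are interchangeable, spare vehicles therefore move along the stem and the path at speed at most $1$. Initially there is one, at the depot, and others can enter only from the top.

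Location $y$ is visited at a time $t<2y\le2i$, necessarily by a spare vehicle, so $t\ge y$. That spare vehicle is at or below the depot throughout $[y,2y)$. These intervals cover $[1,2i)$. So during $[1,2i)$, at least the initial number of vehicles of $X_i$ are at or below its depot. They need time $2$ to climb the stem, which completes the induction. Property (c) is the case $i=m$.

Now take $h$ gadgets. Multiply the distances in the $j$-th by $2^j$, keep the numbers $D(x)$, and make it level $j$. Join the gadgets into a tree by edges longer than $2^{h+1}(2m+2)$, so that no vehicle reaches another gadget in time to affect (c). By (a) for gadget $j$ and (b) for the earlier ones, $\min_\sigma C_j(\sigma)\le2^j$. By Lemma~\ref{lem:weights} with $\zeta<2-\beta$, a $\beta$-portfolio contains, for each $j$, a route with $C_j<2^{j+1}$. By (c), this route completes gadget $j$ no earlier than $2^j(2m+2)>2^{h+1}$. It therefore has $C_{j'}>2^{j'+1}$ for every $j'>j$. Hence these $h$ routes are distinct.
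\end{proof}

\section{Ordered \& Symmetric Norms}\label{sec:larger}

This section proves Theorem~\ref{thm:larger}. There is a single vehicle, and $\Opt$ refers to all routes.

\subsection{Below the Thresholds}

A general norm can combine unrelated objectives at many time scales. This amplifies any lower bound for one route.

\begin{proof}[Proof of parts 1 and 2]
Fix an instance $I$ with $n_0$ vertices, scaled so that $\Opt_1=1$. In this proof $\Opt_k$ refers to $I$. Let $L\ge1$ bound the length of its routes. For an integer $\Gamma\ge2$, take $h$ copies of $I$ and join them at their origins. In copy $j$, multiply distances by $\Gamma^j$ and replace each vertex by $\mu_j=\Gamma^{2(h-j)}$ vertices at the same location. The new instance has $h\le n\le(n_0\Gamma^2)^h$ vertices. For $k\le n_0$ define the norm
\[
f_{j,k}=\frac{\Top_{k\mu_j}}{\mu_j\Gamma^j\,\Opt_k}.
\]
A route $\sigma$ induces a route $\sigma^j$ of $I$, namely the order in which it visits copy $j$. By the triangle inequality,
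\begin{equation}\label{eq:induced}
f_{j,k}(\ell^\sigma)\ge\Top_k(\ell^{\sigma^j})/\Opt_k .
\end{equation}

Given $k_1,\dots,k_h$, let $\sigma^*$ serve the copies in order, using a $\Top_{k_j}$-optimal route in copy $j$. It finishes copy $i$ and returns to the origin by time $4L\Gamma^i$. Hence
\[
\Top_{k_j\mu_j}(\ell^{\sigma^*})\le n_0\mu_j\cdot4L\Gamma^{j-1}+\mu_j\Gamma^j\Opt_{k_j}+\sum_{i>j}n_0\mu_i\cdot4L\Gamma^i .
\]
Since $\sum_{i>j}\mu_i\Gamma^i\le2\mu_j\Gamma^{j-1}$ and $\Opt_{k_j}\ge1$, we obtain
\begin{equation}\label{eq:star}
f_{j,k_j}(\ell^{\sigma^*})\le1+\xi\quad\text{for all }j,\qquad\text{where }\xi=12Ln_0/\Gamma .
\end{equation}
Fix $\beta'$ strictly between $\beta$ and the relevant threshold. Once $I$ is chosen, take $\Gamma$ so large that $\beta(1+\xi)<\beta'$.

\emph{Symmetric norms.} Choose $I$ so that each of its routes has factor at least $\beta'$ for some top-$k$ norm. Draw $k_1,\dots,k_h$ independently and uniformly from $\{1,\dots,n_0\}$, and let $f=\max_jf_{j,k_j}$. By \eqref{eq:induced}, a fixed route has $f(\ell^\sigma)<\beta'$ with probability at most $(1-1/n_0)^h$.

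\emph{Ordered norms.} By the minimax theorem, there are an instance $I$, a number $\zeta>0$ and a distribution of $k$ under which every route $\pi$ of $I$ has $\E_k[\Top_k(\ell^\pi)/\Opt_k]\ge\beta'+\zeta$. Draw $k_1,\dots,k_h$ independently from it, and let $f=\frac1h\sum_jf_{j,k_j}$. This is an ordered norm. The right side of \eqref{eq:induced} lies in $[0,n_0L]$. By Hoeffding's inequality, a fixed route has $f(\ell^\sigma)<\beta'$ with probability at most $\exp(-2h\zeta^2/(n_0L)^2)$.

In both cases the probability is at most $e^{-c'h}$, with $c'>0$ independent of $h$. If a portfolio has fewer than $e^{c'h}$ routes, some outcome $f$ gives all of them value at least $\beta'$. By \eqref{eq:star} the optimum for $f$ is at most $1+\xi$, so it is not a $\beta$-portfolio. Finally, $e^{c'h}\ge n^c$ for $c=c'/\ln(n_0\Gamma^2)$.
\end{proof}

\subsection{Reaching the Threshold for Ordered Norms}

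\begin{proof}[Proof of part 3]
We use Section~\ref{sec:upper} with $\cR$ the list of all routes and $\cN$ the top-$k$ norms. Take a distribution on routes with expected factor at most $\arand$ for every $k$, and tame each route in it. This gives a random $\Lambda$-tame route $\tau$ with
\[
E_k:=\E\,\Top_k(\ell^\tau)\le(1+24\eta)\arand\Opt_k\qquad\text{for all }k.
\]

Split the two sequences of each group (Lemma~\ref{lem:local}) into classes by the value of $\lfloor\log_{1+\eta}(c_{\Top_k}E_k)\rfloor$. \emph{Mark} the last norm of each class. A group has at most $M$ marked norms. Suppose that a list of $\Lambda$-tame routes has average cost at most $(1+\eta)E_k$ for every marked $k$ of a group. By the monotonicity in Lemma~\ref{lem:local}, it then has average cost at most $(1+\eta)^2E_k$ for every $k$ of the group.

Let $Q=\lceil5\Lambda/\eta\rceil$ and $J=\lceil\Lambda^2\eta^{-2}\ln(QM)\rceil$. Fix a residue modulo $Q$, and omit the groups whose index has that residue. The remaining groups form blocks of fewer than $Q$ consecutive groups. For each block, draw $J$ independent copies of $\tau$. We have $0\le\Top_k(\ell^\tau)\le\Lambda E_k$. By Hoeffding's inequality, the average for a given $k$ exceeds $(1+\eta)E_k$ with probability at most $(QM)^{-2}$. A block has fewer than $QM$ marked norms, so we can fix a sample that is good for all of them.

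By \eqref{eq:groups}, the windows of different blocks span disjoint intervals. For each $j\le J$, glue the $j$-th samples of all blocks by Lemma~\ref{lem:glue}. If there is no block, use any $\Lambda$-tame route. Doing this for all residues gives $QJ=O(\eta^{-9}\log\eta^{-1})$ routes, all $5\Lambda$-tame. Each $k$ is omitted for exactly one residue. So the average of $\Top_k$ over these routes is at most
\[
(1+\eta)^2E_k+9\eta\,\Opt_k+\frac{5\Lambda}{Q}\Opt_k\le(1+\eps)\arand\Opt_k
\]
for $\eta=\eps/40$.

Now let $f=\sum_k\lambda_k\Top_k$ be an ordered norm. Its average over the routes is at most $(1+\eps)\arand\sum_k\lambda_k\Opt_k\le(1+\eps)\arand\Opt_f$. Some route does at least as well as the average.
\end{proof}

\subsection{The Value of a Random Route}

\begin{proof}[Proof of part 4]
The upper bound is the randomized concatenation of \cite{GK}. Let $c=3.6$ and let $U$ be uniform in $[0,1)$. With the scaling and notation of Section~\ref{sec:tame}, stage $i\ge0$ follows a route attaining $\rho(c^{i+U})$ for time $c^{i+U}$ and returns to the origin. For $a_k>0$, let $X$ be the first of these times that is at least $a_k$. Then $\log_c(X/a_k)$ is uniform in $[0,1)$, so $\E X=a_k(c-1)/\ln c$. The $k$-th largest visit time is at most $X+2X/(c-1)$. Its expectation is thus at most $a_k(c+1)/\ln c\le3.592\,a_k$. Summing over ranks gives $\arand<3.6$.

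For the lower bound we use online bidding. A strategy is a subset of $\{1,\dots,h\}$ that contains $h$. Its cost for a target $j$ is the sum of its elements up to and including the first one that is at least $j$. Chrobak et al.\ \cite{CKNY} proved that for every $\zeta>0$ there is an $h$ for which every randomized strategy has a target $j$ of expected cost at least $(e-\zeta)j$.

Take $q$ rays from the origin. Level $j$ consists of the $q$ points at distance $j$, for $j=1,\dots,h$, and $D\equiv1$. Then $\min_\sigma C_j(\sigma)\le2qj$. Given a route and a ray, list the depths of the successive excursions from the origin into that ray, and keep those that exceed all earlier ones. This is a bidding strategy, and all its costs are at most $h^2$.

By time $C_j$, on all rays but one, the first excursion of depth at least $j$ has been completed. So $C_j$ is at least twice the total cost of the $q$ strategies for target $j$, minus $2h^2$. A random route and a uniformly random ray define a randomized strategy. Hence some $j$ has
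\[
\frac{\E\,C_j}{2qj}\ge e-\zeta-\frac{h^2}{q}.
\]
Apply Lemma~\ref{lem:weights}, and let $q\to\infty$ and then $\zeta\to0$.
\end{proof}

\section{Concluding Remarks}

For vehicles with a common origin in a symmetric metric, not knowing $p$ costs a constant factor only if one insists on a single route. With $N$ routes the worst-case loss is of order $\log N/N$, however many destinations there are. For one vehicle and arbitrary symmetric norms, a bounded number of extra routes does not improve the worst case. Several questions remain.

\begin{itemize}
\item What are $\adet$ and $\arand$? Theorem~\ref{thm:larger} identifies them as thresholds, but we have not determined them or shown that they differ.
\item What is the leading constant in Theorems~\ref{thm:main} and~\ref{thm:line}? The constant in our upper bound is large, and the best factors for two or three routes are open.
\item The instances of Theorem~\ref{thm:line} have very large multiplicities. How many routes are needed when $n$ is polynomial in $1/\eps$?
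\item With many depots, what is the best factor achievable for all $L_p$ norms by a bounded portfolio? By Theorem~\ref{thm:needed} it is at least $2$.
\item Is the factor $O(\eps^{-2})$ in Theorem~\ref{thm:tame} optimal?
\end{itemize}

\end{document}
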